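# Which Multigroup Low-rank Approximations Are Consistent? A Classification of Smooth Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which error criteria for multigroup data share the consistency property of the SVD: the existence of one ordered basis whose every prefix is optimal. We consider groups of full column rank and allow any *regular* criterion, meaning a smooth, basis-independent function of the groups' residual Gram matrices with positive definite gradients. The criterion may change with the rank. We prove that a regular criterion is consistent in every dimension if and only if it is a function of certain *multigroup singular values*. These are eigenvalues of weighted sums of the Gram matrices. The weights of a component may depend on its size and on the sizes of the smaller components, but never on how the error is divided among the groups. Hence a regular consistent criterion that treats the groups symmetrically must ignore them, and ordinary PCA solves it. Without symmetry, some consistent criteria are not solved by any weighted PCA. The min-max marginal loss is not regular, and we treat it separately: for almost all two-group data with at least five features, no basis is optimal at both ranks one and two.

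## 1. Introduction

The singular value decomposition (SVD) solves a whole sequence of problems at once. For every $d$, its first $d$ vectors give a best rank-$d$ approximation, in every unitarily invariant norm (Eckart & Young, 1936; Mirsky, 1960). One can therefore compute a basis first and choose the rank later.

When the rows of the data belong to different groups, the SVD may serve some groups poorly. Fair PCA addresses this by changing the criterion, for example to the largest loss of any group (Samadi et al., 2018; Tantipongpipat et al., 2019). The optimal subspaces of different ranks then need not be nested.

The paper *Consistent Multigroup Low-rank Approximation* (later version: Matakos et al., 2025) calls nestedness the *consistency* property and asks for a multigroup SVD that retains it. It builds a basis greedily and solves each rank-one step exactly for two groups. A greedy basis is nested by construction, but its prefixes need not be optimal. This leaves a basic question: **is there any way of measuring multigroup error for which an Eckart–Young theorem holds, other than reweighting the rows?**

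We answer this question for all regular criteria and groups of full column rank. We do not assume convexity, scale invariance, or that each group's error is summarized by one number. Our contributions are as follows.

- We define multigroup singular values and prove an Eckart–Young theorem for every monotone criterion that is a function of them (Theorem 5.2). This includes criteria that weighted PCA does not solve.
- We prove the converse, which is our main result: every regular criterion that is consistent in all dimensions has this form. Consistency in a single dimension already forces this form at all ranks $d\ge2$ (Theorem 4.3).
- We deduce two impossibility results for regular consistent criteria. Symmetry between the groups forces ordinary PCA. Dependence only on each group's own residual singular values forces a weighted Frobenius error (Corollaries 7.1 and 7.2).
- For almost all data with $k$ groups and more than $2k$ features, we show that a basis with Pareto optimal prefixes consists of eigenvectors of one weighted Gram matrix. For almost all such data with two groups, the min-max marginal loss has no consistent solution (Theorem 7.3).

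Section 2 reviews related work and Section 3 gives the definitions. Section 4 states the classification. Sections 5 and 6 establish its two directions, Section 7 derives the consequences for fairness, and Section 8 concludes. The longer proofs are in the appendix.

## 2. Related Work

**Multigroup low-rank approximation.** Samadi et al. (2018) introduced the marginal loss, and Tantipongpipat et al. (2019) studied general ways of aggregating group objectives. Song et al. (2024), Shen et al. (2025) and Xu et al. (2026) give further formulations and algorithms for a fixed rank.

**Nested subspaces.** The closest work is that of Matakos et al. (2025) and Fries et al. (2026). The latter show by a counterexample that sequential and joint maximization of the worst-case variance can differ. Nestedness also fails for entrywise weights (Srebro & Jaakkola, 2003), and Szwagier & Pennec (2025) enforce it by optimizing over flags. These works concern particular objectives. We know of no earlier classification of the multigroup criteria whose optimal subspaces are nested.

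**Nonlinear eigenvalue problems.** Our singular values are eigenvalues of a monotone family of symmetric matrices. The minimax principle for such families is classical (Duffin, 1955; Rogers, 1964; Voss & Werner, 1982). When the weights do not depend on earlier components, Theorem 5.2 is essentially a consequence of that principle. The dependence on earlier components and the converse need different arguments.

**Axiomatic fairness.** Our results are analogous to Harsanyi's (1955) characterization of weighted sums, and to characterizations of consistent apportionment and division rules (Balinski & Young, 1982; Young, 1987). We do not use those theorems.

## 3. Preliminaries

**Notation.** The data are $k\ge2$ matrices $A^1,\dots,A^k$ with $n$ columns and full column rank. We write $G_i=(A^i)^\top A^i$. Let $\mathcal T_j$ be the set of $k$-tuples of positive definite $j\times j$ matrices, so that $G\in\mathcal T_n$. For a tuple $T$ and $\nu\in\mathbb R^k$, let $T(\nu)=\sum_i\nu_iT_i$.

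Eigenvalues are listed in *increasing* order, $\lambda_1\le\lambda_2\le\cdots$. The all-ones vector in $\mathbb R^k$ is $\mathbf 1$. For positive vectors $x_1,\dots,x_j\in\mathbb R^k$, the tuple $\operatorname{diag}(x_1,\dots,x_j)$ has $i$-th matrix $\operatorname{diag}(x_{1,i},\dots,x_{j,i})$.

We use the same letter for a subspace and an orthonormal basis of it. Projecting onto $d$ vectors discards a subspace $W$ of dimension $j=n-d$. The residuals of the groups have Gram matrices
$$G|_W=(W^\top G_1W,\dots,W^\top G_kW)\in\mathcal T_j .$$

**Definition 3.1 (Criterion).** A *criterion* is a sequence of functions $F_j:\mathcal T_j\to\mathbb R$, each invariant under simultaneous orthogonal conjugation of the $k$ matrices. The loss of discarding $W$ is $F_j(G|_W)$. The criterion is *monotone* if each $F_j$ is nondecreasing in the semidefinite order. It is *regular* if each $F_j$ is $C^\infty$ and its gradient with respect to each $T_i$ is everywhere positive definite.

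The reconstruction error of group $i$ is $\operatorname{tr}T_i$. Power means, products and soft maxima of these errors are regular. They remain regular if each group uses a Schatten norm with finite exponent. So are criteria that couple the groups, such as $\operatorname{tr}(\sum_iT_i)^2$.

**Definition 3.2 (Consistency).** An *optimal flag* of $G\in\mathcal T_n$ is a chain $W_1\subset\dots\subset W_{n-1}$ in which $W_j$ minimizes $F_j(G|_W)$ over all $j$-dimensional subspaces. A criterion is *consistent in dimension $n$* if every $G\in\mathcal T_n$ has an optimal flag.

Taking orthogonal complements, this says that there is an ordered orthonormal basis $V$ whose prefix $V_{:d}$ is optimal at every rank $d$.

## 4. Overview of the Classification

Weighted PCA uses the same group weights for all components. We let the weights vary along the spectrum.

**Definition 4.1 (Weighting rule).** A *weighting rule* continuously assigns to each sequence $0<s_1\le\dots\le s_j$ a positive vector $\mu(s_1,\dots,s_j)\in\mathbb R^k$ with coordinate sum one, such that:

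- **(R1)** each coordinate of $\mu(s_1,\dots,s_{j-1},s)/s$ is nonincreasing in $s$;
- **(R2)** $\mu(s_1,\dots,s_{j-1},s_{j-1})=\mu(s_1,\dots,s_{j-1})$ for $j\ge2$.

A rule has *depth* $m$ if it is defined for $j\le m$.

**Definition 4.2 (Multigroup singular values).** Given a rule and $G\in\mathcal T_n$, define $s_1(G)\le s_2(G)\le\cdots$ recursively by
$$\lambda_j\big(G(\mu(s_1,\dots,s_j))\big)=s_j. \tag{1}$$

Lemma 5.1 shows that the solution is unique. For a constant rule, these are the squared singular values of the data with group $i$ scaled by $\sqrt{\mu_i}$.

**Theorem 4.3.** *A regular criterion is consistent in every dimension if and only if there are a weighting rule and functions $\Phi_j$ such that, for all $j$,*
$$F_j(T)=\Phi_j\big(s_1(T),\dots,s_j(T)\big)\qquad(T\in\mathcal T_j). \tag{2}$$
*If a regular criterion is consistent in one dimension $n$, then (2) holds for all $j\le n-2$, with a rule of depth $n-2$.*

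The rule can be read off from the criterion. Put $\varphi_j(x_1,\dots,x_j)=F_j(\operatorname{diag}(x_1,\dots,x_j))$. The proof shows that one can take
$$\Phi_j(s_1,\dots,s_j)=\varphi_j(s_1\mathbf 1,\dots,s_j\mathbf 1),\qquad \mu(s_1,\dots,s_j)\ \propto\ \nabla_{x_j}\varphi_j(s_1\mathbf 1,\dots,s_j\mathbf 1). \tag{3}$$
Thus a regular consistent criterion is determined by its values and first derivatives at residuals where all groups are identical. It has no remaining freedom with which to penalize disparity.

## 5. An Eckart–Young Theorem for Groups

Fix a rule and $G\in\mathcal T_n$. Indices are at most $n$ and at most the depth of the rule. Write
$$\mu_a=\mu(s_1,\dots,s_a),\qquad \nu_a=\mu_a/s_a,\qquad Q_a=G(\nu_a)-I .$$
Equation (1) says that $\lambda_a(Q_a)=0$. We also use the open simplices
$$H(s_1,\dots,s_a)=\{x\in\mathbb R^k:\ x>0,\ \nu_a\cdot x=1\}.$$

**Lemma 5.1.**

*(a) The values $s_a(G)$ are well defined and continuous in $G$. We have $Q_a\succ Q_{a+1}$ if $s_a<s_{a+1}$, and $Q_a=Q_{a+1}$ otherwise.*

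*(b) There are linearly independent vectors $z_a\in\ker Q_a$. If $W_j=\operatorname{span}(z_1,\dots,z_j)$, then $G|_{W_j}$ has values $s_1(G),\dots,s_j(G)$.*

*(c) For any $0<s_1\le\dots\le s_j$ and $x_a\in H(s_1,\dots,s_a)$, the tuple $\operatorname{diag}(x_1,\dots,x_j)$ has values $s_1,\dots,s_j$.*

We call $G$ *$j$-simple* if each of $Q_1,\dots,Q_j$ has a one-dimensional kernel. This is an open condition, and it implies $s_1<\dots<s_j$.

**Algorithm 1** Multigroup SVD

1. **Input:** Gram matrices $G$ and a weighting rule.
2. For $j=1,\dots,n$, solve (1) for $s_j$ by bisection, and choose $z_j\in\ker Q_j$ independent of $z_1,\dots,z_{j-1}$.
3. Apply Gram–Schmidt to $z_1,\dots,z_n$ and **return** the vectors in reverse order.

**Theorem 5.2.** *Suppose $F_j$ is monotone and satisfies (2). Then $W_j=\operatorname{span}(z_1,\dots,z_j)$ minimizes $F_j(G|_W)$. If $F_j$ is regular and $G$ is $j$-simple, it is the only minimizer.*

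*Proof.* By Lemma 5.1(b), the loss of $W_j$ is $\Phi_j(s)$, where $s=(s_1(G),\dots,s_j(G))$. Let $W$ be any $j$-dimensional subspace, and let $s'_a,\nu'_a$ be the quantities associated with $G|_W$.

Fix $a\le j$. There is an $a$-dimensional subspace of $W$ on which $G(\nu'_a)\preceq I$. It meets the span of the last $n-a+1$ eigenvectors of $Q_a$ in a unit vector $u_a$. The point $x_a=(u_a^\top G_iu_a)_{i\le k}$ then satisfies
$$\nu_a\cdot x_a\ \ge\ 1\ \ge\ \nu'_a\cdot x_a .$$
Lemma 5.1(c) and monotonicity give
$$\Phi_j(s)=\varphi_j\Big(\frac{x_1}{\nu_1\cdot x_1},\dots,\frac{x_j}{\nu_j\cdot x_j}\Big)\le\varphi_j\Big(\frac{x_1}{\nu'_1\cdot x_1},\dots,\frac{x_j}{\nu'_j\cdot x_j}\Big)=\Phi_j(s')=F_j(G|_W).$$
If $F_j$ is regular, equality forces $\nu_a\cdot x_a=1$ for every $a$. Since $u_a$ lies in the nonnegative eigenspace of $Q_a$, this gives $u_a\in\ker Q_a$. For $j$-simple $G$, it follows that $W$ contains every $z_a$. □

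This proves the "if" part of Theorem 4.3. The class it describes is larger than weighted PCA.

**Example 5.3.** For two groups, let $F_j(T)$ be the sum of the positive eigenvalues of
$$\begin{pmatrix}T_1&T_2^{1/2}\\T_2^{1/2}&0\end{pmatrix}.$$
As $T_2\to0$, this tends to the squared Frobenius norm of the first residual. As $T_1\to0$, it tends to the nuclear norm of the second.

The matrix is invertible and has $j$ positive eigenvalues $t_a$, so $F_j$ is smooth. Let $(z_a,y_a)$ be corresponding orthonormal eigenvectors. The $z_a$ are independent, because the quadratic form vanishes on vectors $(0,y)$. Using $y_a=T_2^{1/2}z_a/t_a$, the two gradients are $\sum_az_az_a^\top$ and $\sum_az_az_a^\top/t_a$. Hence the criterion is regular.

Eliminating $y_a$ gives $(T_1/t_a+T_2/t_a^2)z_a=z_a$. So (2) holds for the rule that assigns weights $(t,1)/(t+1)$ to a component of size $s=t^2/(t+1)$, and the criterion is consistent. The level sets $x_1/t+x_2/t^2=1$ of $F_1$ are not parallel. Therefore no fixed weights reproduce its optimal subspaces, even on diagonal data.

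Varying weights can also follow error targets that fixed weights cannot.

**Proposition 5.4.** *Let $\tau_i(d)>0$ be nonincreasing in $d$, for $1\le d<n$. Suppose that for each $d$ some rank-$d$ orthogonal projection $P$ has $\|A^i(I-P)\|_2^2\le\tau_i(d)$ for all $i$. Then, for a suitable rule, Algorithm 1 achieves squared spectral error at most $k\tau_i(d)$ for all $i$ and $d$. Constant rules cannot guarantee any bounded factor, even for $k=2$ and $n=4$.*

## 6. The Converse

Throughout this section the criterion is regular. The proofs are in the appendix.

**Testing consistency with one extra feature.** Let $T\oplus K$ be obtained from $T$ by appending a diagonal entry $K$ to every matrix.

**Lemma 6.1.** *For $T\in\mathcal T_m$ and all sufficiently large $K$, the only optimal $m$-dimensional subspace for $T\oplus K$ is $\mathbb R^m$. Consequently, consistency in one dimension implies consistency in all smaller dimensions.*

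We then correlate the new feature slightly with the old ones. Each optimal subspace tilts by an amount determined by its gradients, and nestedness forces the tilts to agree.

To state the result, let $\Omega_1,\dots,\Omega_k$ be the gradients of $F_m$ at $T$. For a subspace $W$ of dimension $a$, define its *lifted gradients* by $\Omega'_i=W\,\nabla_iF_a(T|_W)\,W^\top$. Put
$$\Omega=\sum_{i=1}^k\Omega_i,\qquad \Omega_0=-\sum_{i=1}^k\Omega_iT_i,$$
and define $\Omega'$ and $\Omega'_0$ in the same way.

**Lemma 6.2.** *Suppose the criterion is consistent in dimension $m+1$. Let $T\in\mathcal T_m$, and suppose all optimal flags of $T$ have the same $a$-dimensional member $W$. Then $\Omega_0$ and $\Omega_0'$ are symmetric, and there is a single matrix $S$ with*
$$\Omega'_i=\Omega_iS\qquad(i=0,1,\dots,k).$$

**The shape of the gradients.** Write $\ell_a=(-s_a,\mu_a)\in\mathbb R^{k+1}$, with coordinates indexed by $0,\dots,k$. If $s_a\ne s_b$, then $\ell_a$ and $\ell_b$ are linearly independent.

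**Lemma 6.3.** *For a smooth rule of depth $j$, the $j$-simple tuples are dense in $\mathcal T_j$. On this set, any smooth function $\Psi$ of $s_1,\dots,s_j$ is smooth in $T$. Its gradients, with index $0$ defined as above, have the form*
$$\sum_{a\le j}\omega_a\ell_{a,i}z_az_a^\top\qquad(i=0,\dots,k). \tag{4}$$

Lemma 6.2 transfers all but one term of this form from $F_{j-1}$ to $F_j$.

**Lemma 6.4.** *Let $j\ge2$. Suppose the criterion is consistent in dimension $j+1$, and that $F_{j-1}$ satisfies (2) with a smooth rule and smooth $\Phi_{j-1}$. Let $T\in\mathcal T_j$ be $(j-1)$-simple. Then there are vectors $c_a$ with $\Omega_ic_a=\ell_{a,i}z_a$ for all $a<j$ and $0\le i\le k$. Moreover,*
$$\Omega_i=\sum_{a<j}\omega_a\ell_{a,i}z_az_a^\top+\ell'_i\,z'z'^\top\qquad(i=0,\dots,k) \tag{5}$$
*for some scalars $\omega_a$, some $\ell'\in\mathbb R^{k+1}$ and some $z'\notin\operatorname{span}(z_1,\dots,z_{j-1})$.*

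**The induction.** The proof of Theorem 4.3 passes from $j-1$ to $j$ in three steps.

1. On diagonal tuples, $F_j$ depends on the first $j-1$ components only through their values $s_a$.
2. Its level sets in the last component are flat. This uses the smoothness of $F_{j+1}$ where that component is repeated.
3. Equation (5) is a first-order differential constraint, which propagates (2) from diagonal tuples to all tuples.

## 7. Consequences for Fair Criteria

Most fairness criteria do not depend on the names of the groups.

**Corollary 7.1.** *Suppose a regular criterion is invariant under permutations of the groups and is consistent in dimension $n$. Then, for $j\le n-2$, $F_j(T)$ depends only on the eigenvalues of $\sum_iT_i$. The ordinary SVD of the pooled data is optimal at every rank $d\ge2$, and uniquely so if the pooled singular values are distinct.*

*Proof.* By symmetry, the rule (3) is constantly $\mathbf 1/k$. Apply Theorems 4.3 and 5.2. □

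Another common design lets each group evaluate its own residual and then aggregates the evaluations, possibly asymmetrically.

**Corollary 7.2.** *Suppose a regular criterion is consistent in dimension $n\ge4$, and each $F_j(T)$ depends only on the separate spectra of $T_1,\dots,T_k$. Then there is one positive weight vector $\mu$ such that, for every $j\le n-2$, $F_j(T)$ is an increasing function of $\sum_i\mu_i\operatorname{tr}T_i$.*

Thus even the sum of the groups' nuclear norms is inconsistent, although the nuclear norm is consistent for one group.

**The min-max marginal loss.** The marginal loss of a group is its reconstruction error minus the least error it could obtain alone at the same rank. The maximum of these losses is not smooth and has data-dependent offsets, so Theorem 4.3 does not apply.

Its minimizers are, however, *weakly Pareto optimal*: no subspace of the same dimension gives every group a strictly smaller reconstruction error. This is already a strong restriction.

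**Theorem 7.3.** *Let $n>2k$. The following hold for Lebesgue-almost every $G\in\mathcal T_n$.*

*(a) If $r<n$ and the first $r$ prefixes of an orthonormal basis are weakly Pareto optimal, then its first $r$ vectors are eigenvectors of $G(\mu)$ for one probability vector $\mu$.*

*(b) If $k=2$, no basis minimizes the maximum marginal loss at both ranks one and two.*

Part (b) does not contradict the rank-one strong duality theorem of Matakos et al. (2025). Nor does it concern their incremental loss, which depends on the order of the basis. It shows that no method can, in general, return a basis whose prefixes all solve Fair PCA exactly.

## 8. Conclusion

We have determined which regular multigroup criteria are consistent in every dimension. They are the functions of multigroup singular values, and Algorithm 1 solves all of them. If the groups are treated symmetrically, only ordinary PCA remains. Within this class, a symmetric method that responds to disparity must give up either nestedness or exact optimality.

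The classification has three limits. In a single fixed dimension it does not determine the loss at rank one. Criteria based on retained variance or on data-dependent offsets are addressed only through Theorem 7.3. Finally, regularity cannot simply be dropped: $F_j(T)=\min_{\|w\|=1}F_1(T|_w)$ is consistent for every continuous $F_1$. Classifying the nonsmooth convex criteria remains open.

## References

Balinski, M. and Young, H. P. *Fair Representation*. Yale University Press, 1982.

Duffin, R. J. A minimax theory for overdamped networks. *Journal of Rational Mechanics and Analysis*, 4, 1955.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 1936.

Fries, A., Reichstein, M., Blei, D., and Peters, J. Worst-case low-rank approximations. arXiv:2603.11304, 2026.

Harsanyi, J. C. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy*, 63, 1955.

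Matakos, A., Ciaperoni, M., and Mannila, H. Fair PCA, one component at a time. arXiv:2503.21563, 2025. Earlier anonymous version: *Consistent Multigroup Low-rank Approximation*.

Mirsky, L. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11, 1960.

Rogers, E. H. A minimax theory for overdamped systems. *Archive for Rational Mechanics and Analysis*, 16, 1964.

Samadi, S., Tantipongpipat, U., Morgenstern, J., Singh, M., and Vempala, S. The price of fair PCA: One extra dimension. In *NeurIPS*, 2018.

Shen, J., Davis, A. J., Lu, D., and Bai, Z. Hidden convexity of fair PCA and fast solver via eigenvalue optimization. arXiv:2503.00299, 2025.

Song, Z., Vakilian, A., Woodruff, D., and Zhou, S. On socially fair low-rank approximation and column subset selection. In *NeurIPS*, 2024.

Srebro, N. and Jaakkola, T. Weighted low-rank approximations. In *ICML*, 2003.

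Szwagier, T. and Pennec, X. Nested subspace learning with flags. Preprint, 2025.

Tantipongpipat, U., Samadi, S., Singh, M., Morgenstern, J., and Vempala, S. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019.

Voss, H. and Werner, B. A minimax principle for nonlinear eigenvalue problems with applications to nonoverdamped systems. *Mathematical Methods in the Applied Sciences*, 4, 1982.

Xu, C., Yang, Y., and Wood, A. T. A. Fairness-regularized principal component analysis. arXiv:2611.33840, 2026.

Young, H. P. On dividing an amount according to individual claims or liabilities. *Mathematics of Operations Research*, 12, 1987.

## A. Proofs

We use one observation repeatedly. At a diagonal or block-diagonal tuple, the gradients of an orthogonally invariant function have the same block structure. This follows from invariance under changing the sign of a block.

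### A.1. Proof of Lemma 5.1

(a) Fix $s_1,\dots,s_{j-1}$ and put $\nu(s)=\mu(s_1,\dots,s_{j-1},s)/s$. Its coordinates are nonincreasing and sum to $1/s$. Since every $G_i\succ0$, the matrix $G(\nu(s))$ is strictly decreasing, and it tends to zero as $s\to\infty$.

For $j\ge2$, its $j$-th eigenvalue is at least one at $s=s_{j-1}$, by (R2). For $j=1$, its smallest eigenvalue tends to infinity as $s\to0$. So (1) has exactly one solution, and the stated order of the $Q_a$ holds. The values lie between the smallest and largest eigenvalues of the $G_i$. This bound and uniqueness imply continuity.

(b) Consider a maximal run $s_b=\dots=s_a$ of equal values. Then $Q_b=\dots=Q_a$ has a kernel of dimension at least $a-b+1$. Choose $z_b,\dots,z_a$ independent in this kernel.

Inductively, $Q_{b-1}\preceq0$ on $W_{b-1}$, so $Q_a\prec0$ there. Hence $W_{b-1}\cap\ker Q_a=0$, which gives independence, and $Q_a\preceq0$ on $W_a$.

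For every $a\le j$, the $a$-th eigenvalue of $Q_a$ compressed to $W_j$ is therefore at most zero. It is at least zero by interlacing. So $s_1,\dots,s_j$ solve (1) for $G|_{W_j}$.

(c) We have $\nu_1\ge\dots\ge\nu_j$ coordinatewise. Thus $\nu_a\cdot x_b\le1$ for $b\le a$, and $\nu_a\cdot x_b\ge1$ for $b\ge a$. This gives (1). □

### A.2. Proof of Proposition 5.4

The vectors $\nu^{(j)}=\big(1/(k\tau_i(n-j))\big)_{i\le k}$ are nonincreasing in $j$. Join them by segments. Extend the path radially, from $\nu^{(1)}$ to infinity and from $\nu^{(n-1)}$ to zero. Parametrize it by $s=1/\sum_i\nu_i$ and set $\mu=s\nu$. This is a weighting rule that depends only on its last argument.

The hypothesis gives $\lambda_j(G(\nu^{(j)}))\le1$. Hence $\nu_j\ge\nu^{(j)}$, and $G(\nu^{(j)})\preceq G(\nu_j)\preceq I$ on $W_j$. In particular, $G_i\preceq k\tau_i(n-j)I$ on $W_j$.

For the last claim, take $N\ge3$ and $G=\operatorname{diag}(x_1,\dots,x_4)$ with
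$$x_1=(1,N^2),\quad x_2=(N,1),\quad x_3=(N^4,N^2),\quad x_4=(N^2,N^3).$$
Let $\tau(4-j)$ be the coordinatewise maximum of $x_1,\dots,x_j$. These targets are attainable. If the first group has weight at most $1/2$, weighted PCA discards coordinate 2 at rank three, and exceeds $\tau_1(3)$ by a factor $N$. Otherwise it keeps coordinate 3 at rank one, and exceeds $\tau_2(1)$ by a factor $N$. □

### A.3. Proof of Lemma 6.1

A hyperplane of $\mathbb R^{m+1}$ other than $\mathbb R^m$ has an orthonormal basis
$$\begin{pmatrix}I-\sigma ee^\top\\ \sin\theta\;e^\top\end{pmatrix},\qquad \|e\|=1,\quad 0<\theta\le\pi/2,\quad \sigma=1-\cos\theta .$$
Since $\sin^2\theta\ge\sigma$, the compression of $T_i\oplus K$ is at least
$$T_i+\sigma\big(Kee^\top-ee^\top T_i-T_iee^\top\big).$$
Put $\eta=2\max_i\|T_i\|_2^2/K$. We have $ee^\top T_i+T_iee^\top\preceq(K/2)ee^\top+\eta I$. So, for $K\ge2$, the compression is at least $T_i+\sigma(ee^\top-\eta I)$.

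For small $\eta$, these tuples lie in a fixed compact subset of $\mathcal T_m$ as $e$ and $\sigma\in[0,1]$ vary. The derivative of $F_m$ with respect to $\sigma$ is $e^\top\Omega e-\eta\operatorname{tr}\Omega$, with $\Omega$ evaluated at the current tuple. By compactness it is positive when $K$ is large. Thus every other hyperplane has loss greater than $F_m(T)$.

An optimal flag of $T\oplus K$ therefore ends in $\mathbb R^m$, and its smaller members form an optimal flag of $T$. □

### A.4. Proof of Lemma 6.2

Suppose a subspace is optimal for a tuple $G$ and has lifted gradients $\widetilde\Omega_i$. Differentiating along a rotation generated by a skew-symmetric matrix $N$ gives $\sum_i\operatorname{tr}\big((\widetilde\Omega_iG_i-G_i\widetilde\Omega_i)N\big)=0$. Hence
$$\sum_{i=1}^k\widetilde\Omega_iG_i\quad\text{is symmetric.} \tag{6}$$
Applied to $\mathbb R^m$ and to $W$, this shows that $\Omega_0$ and $\Omega'_0$ are symmetric.

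Choose $K$ so large that Lemma 6.1 applies and $D=K\Omega+\Omega_0$ is positive definite. Put $D'=K\Omega'+\Omega'_0$. For arbitrary $y_1,\dots,y_k\in\mathbb R^m$ and small $\varepsilon>0$, let
$$G_i^\varepsilon=\begin{pmatrix}T_i&\varepsilon y_i\\ \varepsilon y_i^\top&K\end{pmatrix}.$$
Choose optimal flags of $G^\varepsilon$ that converge along a sequence $\varepsilon\to0$. Their limit is an optimal flag of $T\oplus K$. Its $m$-dimensional member is $\mathbb R^m$, and so its $a$-dimensional member is $W$.

For small $\varepsilon$, the $m$-dimensional member is thus the column space of $B=\binom{I}{b^\top}$, where $b\to0$. The $a$-dimensional member lies in the same space. For either member, the lifted gradients have the form $BX_iB^\top$. Here $X_i\to\Omega_i$ for the larger member and $X_i\to\Omega'_i$ for the smaller one.

Comparing the last row and the last column in (6) gives
$$\sum_i(T_i+\varepsilon y_ib^\top)X_ib=\sum_iX_i(\varepsilon y_i+Kb).$$
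For the two members, this reads
$$(D+o(1))\,\frac b\varepsilon=-\sum_i\Omega_iy_i+o(1),\qquad (D'+o(1))\,\frac b\varepsilon=-\sum_i\Omega'_iy_i+o(1).$$
The first equation shows that $b/\varepsilon$ converges. The second then gives
$$\sum_i\Omega'_iy_i=D'D^{-1}\sum_i\Omega_iy_i .$$
The $y_i$ were arbitrary. After transposing, $\Omega'_i=\Omega_iS$ for $1\le i\le k$, with $S=D^{-1}D'$. Finally, $\Omega'_0=D'-K\Omega'=(D-K\Omega)S=\Omega_0S$. □

### A.5. Proof of Lemma 6.3

**Density.** Suppose $T$ is $(a-1)$-simple, so that $s_{a-1}<s_a$ if $a\ge2$. Let $P$ be the orthogonal projection onto $W_a^\perp$, and add $\varepsilon P$ to every $T_i$.

For $b\le a$, the matrix $Q_b+(\varepsilon/s_b)P$ dominates $Q_b$ and is still nonpositive on $W_b$. Its $b$-th eigenvalue is therefore zero. So $s_1,\dots,s_a$ are unchanged. For small $\varepsilon$, the tuple is still $(a-1)$-simple, and the first $a-1$ eigenvalues of the new $Q_a$ are negative.

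Suppose the new $Q_a$ were nonpositive on a subspace of dimension $a+1$. That subspace would meet the nonnegative eigenspace of the old $Q_a$ in dimension at least two. Every vector $v$ in the intersection would satisfy $Q_av=0$ and $Pv=0$. But $\ker Q_a\cap W_a$ is a line, since $Q_a\prec0$ on $W_{a-1}$.

Thus the perturbed tuple is $a$-simple. Repeating this for $a=1,\dots,j$ proves density.

**Gradients.** At a $j$-simple tuple, the eigenvalue in the equation $\lambda_a(T(\nu_a))=1$ is simple. For a unit vector $z_a$, its derivative with respect to $s_a$ is $\sum_i(\partial\nu_{a,i}/\partial s_a)\,z_a^\top T_iz_a$. This is negative, since the coefficients are nonpositive and sum to $-1/s_a^2$.

By the implicit function theorem, $s_a$ is smooth and $z_a$ can locally be chosen smoothly. By induction, $ds_a$ is a linear combination of the forms $z_b^\top\,dT(\mu_b)\,z_b$ with $b\le a$. This proves (4) for $i\ge1$. The case $i=0$ follows from $T(\mu_a)z_a=s_az_a$. □

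### A.6. Proof of Lemma 6.4

By Theorem 5.2, $W=\operatorname{span}(z_1,\dots,z_{j-1})$ is the only optimal hyperplane. The compression $T|_W$ has the same distinct values and the same vectors $z_a$, so it is $(j-1)$-simple. Lemma 6.3 gives
$$\Omega'_i=\sum_{a<j}\omega'_a\ell_{a,i}z_az_a^\top\qquad(i=0,\dots,k),$$
and regularity gives $\omega'_a>0$.

Choose vectors $z_a^*$ with $z_b^\top z_a^*=\delta_{ab}$. With $S$ from Lemma 6.2, the vectors $c_a=Sz_a^*/\omega'_a$ satisfy $\Omega_ic_a=\ell_{a,i}z_a$.

Symmetry of $\Omega_i$ now gives $(c_b^\top z_a)\ell_a=(c_a^\top z_b)\ell_b$. For $a\ne b$, it follows that $c_b^\top z_a=0$. Also $\Omega c_a=z_a$, so $c_a^\top z_a>0$. In particular, the $c_a$ are independent.

Set $\omega_a=1/(c_a^\top z_a)$. Each symmetric matrix
$$\Omega_i-\sum_{a<j}\omega_a\ell_{a,i}z_az_a^\top$$
annihilates $c_1,\dots,c_{j-1}$. It is therefore a multiple of $z'z'^\top$, where $z'$ spans their orthogonal complement. The relations between the $c_a$ and the $z_b$ show that $z'\notin W$. □

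### A.7. Proof of Theorem 4.3

Sufficiency is Theorem 5.2. For necessity, define the smooth functions $\Phi_j$ and $\mu$ by (3). We prove by induction on $j$ that $\mu$ is a rule of depth $j$ and that (2) holds.

Assume this for all smaller indices, and let the criterion be consistent in dimension $j+2$. By Lemma 6.1, this covers every $j\le n-2$. For $j=1$, only Step 2 is needed, with $\psi=F_1$ and $\mathcal D$ the positive orthant.

**Step 1: diagonal tuples.** Fix $s_1<\dots<s_{j-1}$. Write $H_a=H(s_1,\dots,s_a)$, and put
$$\mathcal D=\{x>0:\nu_{j-1}\cdot x>1\},\qquad \psi(x)=\varphi_j(s_1\mathbf 1,\dots,s_{j-1}\mathbf 1,x).$$
For $x_a\in H_a$ and $x\in\mathcal D$, the tuple $\operatorname{diag}(x_1,\dots,x_{j-1},x)$ is $(j-1)$-simple. Its vectors $z_a$ are the coordinate vectors $e_a$, and its gradients are diagonal.

The relations $\Omega_ic_a=\mu_{a,i}e_a$ of Lemma 6.4 therefore show that $\nabla_{x_a}\varphi_j$ is parallel to $\mu_a$. So $\varphi_j$ is constant as $x_a$ moves in the convex set $H_a$, which contains $s_a\mathbf 1$. By continuity,
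$$\varphi_j(x_1,\dots,x_{j-1},x)=\psi(x)\qquad(x_a\in H_a,\ x\in\mathcal D\cup H_{j-1}). \tag{7}$$

The function $\varphi_j$ is symmetric in its arguments. Exchanging the last two in (7) shows that $\psi$ is constant on $H_{j-1}$. Its gradient at $s_{j-1}\mathbf 1$ is thus parallel to $\mu_{j-1}$, which is (R2).

**Step 2: the level sets are flat.** Let $\rho=\nabla\psi/(\mathbf 1\cdot\nabla\psi)$, and fix $x\in\mathcal D$. We show that the derivative of $\rho$ at $x$ vanishes in every direction $t$ with $\rho(x)\cdot t=0$.

Take any $p\in\mathbb R^k$ with $\rho(x)\cdot p<0$, and define $T^\varepsilon\in\mathcal T_{j+1}$ by
$$T_i^\varepsilon=\operatorname{diag}(s_1,\dots,s_{j-1})\oplus(x_iI_2+\varepsilon P_i),\qquad P_i=\begin{pmatrix}p_i&t_i\\t_i&-p_i\end{pmatrix}.$$
For small $\varepsilon>0$, this tuple is $(j-1)$-simple with $z_a=e_a$. By Theorem 5.2, the $j$-dimensional member of any optimal flag contains $e_1,\dots,e_{j-1}$. It is spanned by these vectors and a vector $z=(\cos\theta,\sin\theta)$ in the last block. The angle must minimize $\psi(x^\varepsilon)$, where
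$$x^\varepsilon=x+\varepsilon(p\cos2\theta+t\sin2\theta).$$
As a function of $\theta$, $(\psi(x^\varepsilon)-\psi(x))/\varepsilon$ converges in $C^2$ to a negative multiple of $\cos2\theta$. So the minimizing angle is unique modulo $\pi$ and tends to zero.

We may now apply Lemma 6.2 with $m=j+1$ and $a=j$. Since $\Omega'_iz=\partial_i\psi(x^\varepsilon)z$, it gives $\Omega_iSz=\partial_i\psi(x^\varepsilon)z$. Summing over $i$ and eliminating $Sz$ yields
$$\Omega_i\Omega^{-1}z=\rho_i(x^\varepsilon)\,z. \tag{8}$$

The matrix $\Omega_i\Omega^{-1}$ is block diagonal. Its last block depends smoothly on the tuple $\varepsilon P$ of traceless symmetric matrices, and is equivariant under conjugation by $O(2)$. At $\varepsilon=0$ it is therefore scalar, and by (8) it equals $\rho_i(x)I_2$.

Under $O(2)$, the $2\times2$ matrices split into scalars, skew-symmetric matrices and traceless symmetric matrices. The last representation is two-dimensional and absolutely irreducible. By Schur's lemma, the last block has the expansion
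$$\rho_i(x)I_2+\varepsilon\sum_{l=1}^k\alpha_{i,l}P_l+o(\varepsilon),$$
where $\alpha_i\in\mathbb R^k$ does not depend on $P$.

Substitute this in (8), cancel $\rho_i(x)z$, divide by $\varepsilon$, and let $\varepsilon\to0$. The two coordinates give
$$\alpha_i\cdot p=\nabla\rho_i(x)\cdot p,\qquad \alpha_i\cdot t=0 .$$
Since $p$ ranges over an open set, $\alpha_i=\nabla\rho_i(x)$. Hence $\nabla\rho_i(x)\cdot t=0$, as claimed.

The normal $\rho$ is thus constant on each connected component of a level set of $\psi$ in $\mathcal D$. Let $s\mathbf 1\in\mathcal D$. The component through $s\mathbf 1$ is then a relatively open subset of the simplex $H(s_1,\dots,s_{j-1},s)$.

This component is also relatively closed. Indeed, for $j\ge2$ it cannot accumulate on $H_{j-1}$, where $\psi$ has the strictly smaller value $\psi(s_{j-1}\mathbf 1)$. Therefore it is the whole simplex, and
$$\psi=\Phi_j(s_1,\dots,s_{j-1},s)\quad\text{on }H(s_1,\dots,s_{j-1},s). \tag{9}$$

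By (9), the simplices for different $s$ are disjoint. Write $\nu(s)=\mu(s_1,\dots,s_{j-1},s)/s$ and let $s<s'$. The function $(\nu(s)-\nu(s'))\cdot y$ has no zero in the positive orthant, since a multiple of such a zero would lie on both simplices. It is positive at $y=\mathbf 1$. Hence $\nu(s)\ge\nu(s')$, which is (R1).

By continuity, (R1) and (R2) also hold when some of the $s_a$ coincide. So $\mu$ is a rule of depth $j$. By (7) and (9), identity (2) holds on all $j$-simple diagonal tuples.

**Step 3: general tuples.** We use the method of characteristics, with the inner product treated as an additional variable. For a tuple $U=(U_0,\dots,U_k)$ of positive definite $j\times j$ matrices, put $T_i=U_0^{-1/2}U_iU_0^{-1/2}$ and define
$$f(U)=F_j(T),\qquad g(U)=\Phi_j(s_1(T),\dots,s_j(T)),\qquad \Delta=f-g .$$
These functions are invariant under simultaneous congruence. At $U_0=I$, the gradient with respect to $U_0$ is the matrix with index $0$ in Section 6.

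Define $z_a$ by $\sum_{i=0}^k\ell_{a,i}U_iz_a=0$. By congruence, formulas (4) and (5) give the gradients of $g$ and $f$ at every $j$-simple $U$. By density and continuity, it suffices to prove $\Delta(U)=0$ at such a tuple.

After a congruence we may assume $z_a=e_a$. Let $u_{ab}\in\mathbb R^{k+1}$ collect the $(a,b)$ entries of $U$. Then
$$\ell_a\cdot u_{ab}=\ell_b\cdot u_{ab}=0 .$$
Split $U=D+O$ into its diagonal and off-diagonal parts, and consider
$$U(r)=D+rO,\qquad 0\le r\le1.$$
These tuples are positive definite, being convex combinations of $D$ and $U$.

We first check that the values stay fixed along the segment. The matrices $R_a=\sum_i\ell_{a,i}U_i(r)/s_a$ satisfy $R_ae_a=0$ and $R_1\succ\dots\succ R_j$. Induction upward gives $R_a\prec0$ on $\operatorname{span}(e_1,\dots,e_{a-1})$. Induction downward gives $R_a\succ0$ on $\operatorname{span}(e_{a+1},\dots,e_j)$. Thus every $U(r)$ is $j$-simple, with the same values $s_a$ and vectors $e_a$.

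At $r=0$ we have $\Delta=0$ and $\nabla\Delta=0$. Indeed, $\Delta$ vanishes on nearby diagonal tuples by Step 2, and its gradient at a diagonal tuple is diagonal.

Next we extend the direction $O$ to a smooth vector field near the segment. At a nearby tuple, let $Z=(z_1,\dots,z_j)$, normalized to have unit diagonal. For $a\ne b$, let $o_{ab}$ be the orthogonal projection of the fixed vector $u_{ab}$ onto $\ell_a^\perp\cap\ell_b^\perp$, using the current $\ell_a$ and $\ell_b$. These projections are smooth because $\ell_a$ and $\ell_b$ are independent. Put $o_{aa}=0$, and let
$$X=Z^{-\top}(o_{ab})Z^{-1}.$$
On the segment, $X=O$.

For a function $h$, let $h_{ab}\in\mathbb R^{k+1}$ collect the $(a,b)$ entries of the matrices $Z^{-1}(\nabla_ih)Z^{-\top}$. The derivative of $h$ along $X$ is
$$Xh=2\sum_{a<b}h_{ab}\cdot o_{ab}.$$
By (4), $g_{ab}=0$ for $a\ne b$, and $g_{jj}$ is parallel to $\ell_j$.

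In (5), rescale $z'$ so that $\zeta=Z^{-1}z'$ has $\zeta_j=1$. Then $f_{jj}=\ell'$, and $f_{ab}=\zeta_a\zeta_b\ell'$ for $a\ne b$. Let $\kappa$ denote the sum of coordinates $1,\dots,k$. Regularity gives $\kappa(f_{jj})>0$, and for $a<j$ we have $\zeta_a=\kappa(\Delta_{aj})/\kappa(f_{jj})$.

For $a<b\le j$, we have $g_{bj}\cdot o_{ab}=0$, and therefore
$$\Delta_{ab}\cdot o_{ab}=\zeta_a\,f_{bj}\cdot o_{ab}=\zeta_a\,\Delta_{bj}\cdot o_{ab}.$$
Thus, throughout a neighborhood of the segment,
$$X\Delta=\frac{2}{\kappa(f_{jj})}\sum_{a<b}\kappa(\Delta_{aj})\,(\Delta_{bj}\cdot o_{ab}). \tag{10}$$

The right side is a quadratic form in $\nabla\Delta$ with smooth coefficients. On the compact segment, its gradient is therefore $O(\|\nabla\Delta\|)$. The gradient of the left side is $(\nabla^2\Delta)X+O(\|\nabla\Delta\|)$. Hence, for some constant $C$,
$$\Big\|\frac{d}{dr}\nabla\Delta(U(r))\Big\|\le C\,\|\nabla\Delta(U(r))\| .$$
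Grönwall's inequality gives $\nabla\Delta=0$ along the segment. So $\Delta(U)=\Delta(D)=0$, which completes the induction. □

### A.8. Proof of Corollary 7.2

Use the smooth rule (3). Fix $2\le j\le n-2$ and $s_1<\dots<s_j$. Hold $s_1,\dots,s_{j-2}$ fixed, and use $p=s_{j-1}$ and $c=\Phi_j(s_1,\dots,s_j)$ as coordinates. Write $\nu(p)=\nu_{j-1}$ and $\widetilde\nu(p,c)=\nu_j$. In the rest of this proof, subscripts on these two vectors denote groups.

For a diagonal tuple whose last two points are $x$ and $y$, these coordinates are determined by
$$\nu(p)\cdot x=1,\qquad\widetilde\nu(p,c)\cdot y=1 .$$
Exchanging $x_i$ and $y_i$ preserves every group's spectrum. So, whenever $x_i=y_i$, the variation $(dx,dy)=(e_i,-e_i)$ has $dc=0$. Differentiating the two equations gives
$$\widetilde\nu_i\,(\partial_p\nu\cdot x)+\nu_i\,(\partial_p\widetilde\nu\cdot y)=0. \tag{11}$$

By continuity, we may take $x$ and $y$ supported on two coordinates $i\ne l$, with $x_i=y_i=u$ small. Put $\alpha_i=\partial_p\log\nu_i$ and $\widetilde\alpha_i=\partial_p\log\widetilde\nu_i$. The constant and linear terms in $u$ of (11) give
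$$\widetilde\alpha_l=-\frac{\widetilde\nu_i}{\nu_i}\alpha_l,\qquad \alpha_i-\alpha_l+\widetilde\alpha_i-\widetilde\alpha_l=0 .$$
Using the first equation also with $i$ and $l$ exchanged, we get
$$\alpha_i\Big(1-\frac{\widetilde\nu_l}{\nu_l}\Big)=\alpha_l\Big(1-\frac{\widetilde\nu_i}{\nu_i}\Big). \tag{12}$$

Let $s_j\to\infty$ with $p$ fixed. Then $\widetilde\nu\to0$, so all the $\alpha_i$ are equal. Since $\sum_i\nu_i=1/p$, their common value is $-1/p$. For $j=2$, this says that $\mu(s_1)$ is constant.

For each $j$, equation (12) now says that $\widetilde\nu$ is parallel to $\nu$. Hence the whole rule is one constant vector $\mu$, and the $s_a$ are the eigenvalues of $T(\mu)$.

Finally, for any $s_1<\dots<s_j$, choose points $x_a$ with $\mu\cdot x_a=s_a$ and a common first coordinate. The same exchange symmetry shows that all partial derivatives of $\Phi_j$ are equal. They are positive by regularity. So $\Phi_j$ is an increasing function of $\sum_as_a=\operatorname{tr}T(\mu)$. □

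### A.9. Proof of Theorem 7.3

Write $M=\dim\mathcal T_n$. A smooth image of a manifold of dimension less than $M$ has measure zero in $\mathcal T_n$.

(a) At a weakly Pareto optimal subspace, no tangent direction decreases all reconstruction errors. So some convex combination of their gradients on the Grassmannian vanishes. Equivalently, the subspace is invariant under $G(\mu)$ for a probability vector $\mu$.

Fix $1\le d\le n-2$. Consider subspaces $V\subset V'$ of dimensions $d$ and $d+1$, invariant under $G(\mu)$ and $G(\mu')$ respectively. Suppose $\mu\ne\mu'$ and both have coordinate sum one, so that they are linearly independent.

In an adapted basis, invariance imposes
$$d(n-d)+(d+1)(n-d-1)$$
independent linear conditions on $G$. The pairs $V\subset V'$ form a manifold of dimension $d(n-d)+n-d-1$. Thus all such $(\mu,\mu',V,V',G)$ form a manifold of dimension
$$M+2(k-1)-d(n-d-1)\le M+2k-n<M.$$
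For almost every $G$, consecutive prefixes must therefore have the same weights. All $r$ prefixes are then invariant under one symmetric matrix, which proves (a).

(b) At a min-max optimum the two marginal losses are equal, by the argument of Samadi et al. (2018) and Matakos et al. (2025). Otherwise the subspace would locally minimize the larger loss. Local minima of a single group's marginal loss are global and have value zero, a contradiction.

Let $\sigma_a(A^i)$ denote singular values in decreasing order. If the first two prefixes are optimal, equality of the losses at both ranks gives
$$h_a:=\sigma_a^2(A^1)-\sigma_a^2(A^2)-v_a^\top(G_1-G_2)v_a=0\qquad(a=1,2).$$

We restrict to the open set of full measure on which three conditions hold: both $G_i$ have simple spectra; they have no common eigenvector; and the two leading unit eigenvectors $u_1,u_2$ of $G_1$ and $w_1,w_2$ of $G_2$ are linearly independent.

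By (a), we may assume that $v_1,v_2$ are eigenvectors of $\theta G_1+(1-\theta)G_2$ for some $\theta\in[0,1]$. The tuples $(\theta,v_1,v_2,G)$ with this property and $0<\theta<1$ form a manifold of dimension $M+1$.

For any symmetric $C$, the variation $(dG_1,dG_2)=((1-\theta)C,-\theta C)$ is tangent to this manifold. It gives $dh_a=\operatorname{tr}(CB_a)$, where
$$B_a=(1-\theta)u_au_a^\top+\theta w_aw_a^\top-v_av_a^\top .$$
The matrices $B_1$ and $B_2$ are linearly independent. Indeed, a relation with $q\in\{1,2\}$ nonzero coefficients would equate a matrix of rank $2q$ with one of rank $q$. So the equations $h_1=h_2=0$ define a manifold of dimension $M-1$.

For $\theta\in\{0,1\}$, the tuples $(v_1,v_2,G)$ form a manifold of dimension $M$. Here $B_1\ne0$, since $G_1$ and $G_2$ have no common eigenvector. The equation $h_1=0$ again leaves dimension $M-1$. In every case, the corresponding data have measure zero. □
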